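\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

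\title[Symmetry on a fixed schedule]{Symmetry on a fixed schedule: phase
transitions for covariance estimation under a common design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G05; secondary 62R10, 62K05, 62C20}
\keywords{functional data, common design, phase transition, group symmetry,
covariance surface, minimax rates, difference set}

\begin{abstract}
Suppose that $n$ Gaussian curves on the circle are observed with noise at the
same $m$ times, chosen in advance, and that their covariance is H\"older of
order $\beta$ and invariant under a known rotation group of order $q$. We show
that on every schedule the minimax integrated squared error is at least of order
\[
n^{-1}+(mq)^{-2\beta}+(m^2q)^{-2\beta(\beta+1)/(2\beta+1)}+m^{-4\beta-2}.
\]
We construct a deterministic schedule that attains this bound, up to a factor
$m^{o(1)}$ on the last three terms, for every $q$ if $\beta\le1$ and for
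$q\ge m^{2\beta/(\beta+1)}$ if $\beta>1$. In particular, for every $\beta>0$, a
stationary covariance can be estimated at the rate $n^{-1}$ from
$n^{1/(4\beta+2)+o(1)}$ common times, against $n^{1/(2\beta)}$ without symmetry,
and no rotation group or schedule lowers this exponent. Estimators that are
linear in the raw covariances need
$\max(n^{1/(2\beta)}q^{-1/2},n^{1/(4\beta)})$ times, and a schedule that is
itself invariant gains nothing from the symmetry. The construction rests on
sets of $m$ points in a cyclic group of size polynomial in $m$ whose
differences stably determine every function with $m^{2-o(1)}$ frequencies.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

How often must each curve be measured before discrete data are as good as
complete curves? For a covariance surface of smoothness $\beta$ and $n$ curves,
the usual answer is $n^{1/(2\beta)}$ times \cite{ZhangWang}. Nemb\'e
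\cite{Nembe} asked how far a symmetry of the process can lower this number. For
observation times drawn independently for each curve, and a rotation group of
order $q$, the group-averaged smoother of that paper has threshold
$n^{1/(2\beta)}q^{-1/2}$, down to a floor $n^{1/(4\beta)}$. The accompanying
lower bound for the floor is $n^{1/(4\beta+2)}$.

Many studies do not draw new times for each subject. A visit schedule or an
array of sensors is fixed once and serves for all curves. This is the
\emph{common design} of Cai and Yuan \cite{CaiYuan}. The covariance is then seen
at no more than $m^2$ points, however large $n$ is. Symmetry can help only by
carrying those values to other points, so its benefit depends on where the times
are placed. We study the best that can be done when the schedule and the
estimator are chosen together, for Gaussian curves on the circle and a known
group.

\subsubsection{Three answers.}
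First, on every schedule the minimax risk is at least of order
$n^{-1}+\Psi(m,q)$, where
\begin{equation}\label{eq:Psi}
\Psi(m,q):=(mq)^{-2\beta}+(m^2q)^{-\theta}+m^{-4\beta-2},
\qquad \theta:=\frac{2\beta(\beta+1)}{2\beta+1}.
\end{equation}
An explicit schedule attains $n^{-1}+m^{o(1)}\Psi(m,q)$ for every $q$ when
$\beta\le1$, and for $q\ge m^{2\beta/(\beta+1)}$ when $\beta>1$
(Corollary~\ref{cor:sharp}). For $\beta>1$ and smaller groups our bounds differ
by at most a further factor $q^{\beta-1}$, and we leave that range open.

Second, the full benefit of symmetry is determined for every $\beta>0$. It is
reached at $q=m^{2+1/(\beta(\beta+1))}$, and it lowers the sparse--dense
threshold to
\begin{equation}\label{eq:floor}
m=n^{1/(4\beta+2)+o(1)}
\end{equation}
(Corollaries~\ref{cor:saturation} and \ref{cor:threshold}). For a stationary
covariance with $\beta=2$, a single list of $n^{1/10+o(1)}$ times thus gives
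the parametric rate, where $n^{1/4}$ are needed without symmetry.

The exponent has a short explanation. A set of $m$ times has up to $m^2$
differences. These resolve $m^2$ frequencies, which gives a squared error
$m^{-4\beta}$. But the Fourier coefficients of a stationary covariance are
non-negative, so smoothness bounds their tail in $\ell^1$ and not only in
$\ell^2$. Sparse recovery from $m^2$ well-placed samples should then gain a
further factor $m^{-2}$. The difficulty is that the samples cannot be placed
freely. They form a difference set, with only $m$ free parameters, and the
theory of independently drawn Fourier samples does not apply.
Theorem~\ref{thm:ruler} constructs difference sets that work.

Third, the laws $n^{1/(2\beta)}q^{-1/2}$ and $n^{1/(4\beta)}$ of \cite{Nembe}
have an exact meaning under a common design. They are the optimal thresholds for
estimators that are linear in the raw covariances
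(Proposition~\ref{prop:linear}).

\subsubsection{Symmetric processes versus symmetric schedules.}
With independent times it is natural to take an invariant sampling density.
With common times the analogous choice removes the whole benefit. If the
schedule is invariant under the group, or equally spaced, the risk is at least
of order $n^{-1}+m^{-2\beta}$, which is the rate without symmetry
(Proposition~\ref{prop:invariant}).

\subsubsection{Related work.}
The question comes from \cite{Nembe}. The contrast between common and
independent designs goes back to \cite{CaiYuan}, for the mean. Without symmetry,
covariances and principal components on a common grid are treated in
\cite{BergerHolzmann,Bourarach}, and minimax covariance rates for independent
designs in \cite{YanYao}.

Covering $m^2$ consecutive lags with $O(m)$ sensors is the classical idea of a
sparse ruler \cite{Moffet}. Its statistical cost for Toeplitz matrices is
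analysed by Eldar, Li, Musco and Musco \cite{Eldar}. Recovery of order $m^2$
spectral components is obtained by Qiao and Pal \cite{QiaoPal} under separation
assumptions, and by Zarucha and Jung \cite{ZaruchaJung} through an algebraic
argument for non-negative vectors. We need stability constants of size
$m^{o(1)}$ for arbitrary supports. That $\ell^1$ minimisation beats linear
methods on classes with summable spectra, when sample points are unconstrained,
is shown in \cite{JUV}.

Section~\ref{sec:ruler} combines several known ideas. Aliasing modulo primes
and a Gaussian window are used in deterministic sparse Fourier transforms
\cite{Iwen,Merhi}, with a number of samples quadratic in the sparsity; see
\cite{LiNakos}. For the Walsh--Hadamard transform, Cheraghchi and Indyk
\cite{CheraghchiIndyk} reach a nearly linear number through condensers. Our
choice of moduli adapts Trevisan's extractor \cite{NW,Trevisan,RRV} to residues.
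Hashing followed by an incoherent measurement of each bucket appears in
\cite{GSTV,Indyk,GLR}.

\subsubsection{Organisation and scope.}
After the framework of Section~\ref{sec:framework}, we build the difference
sets in Section~\ref{sec:ruler} and the estimator in Section~\ref{sec:rates}.
Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:diagram}
converts the rates into thresholds, and Section~\ref{sec:linear} treats linear
estimators and invariant schedules. All results concern common designs, and we
make no claim about the independent-design gap of \cite{Nembe}. Apart from
textbook facts the proofs are self-contained.

\section{Framework}\label{sec:framework}

\subsection{Common design}
Let $E=\RR/\ZZ$ and $e(x)=e^{2\pi ix}$. A \emph{schedule} is a deterministic
list $T=(t_1,\dots,t_m)$ of points of $E$. Repetitions are allowed and count
towards $m$; see Remark~\ref{rem:ties}. The data are
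\[
Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad i\le n,\quad j\le m.
\]

\subsection{The invariant classes}
Let $G_q=q^{-1}\ZZ/\ZZ$ for $q<\infty$, and $G_\infty=E$. For $\beta>0$ put
$d=\lceil\beta\rceil$. The norm $\norm{\cdot}_{C^\beta}$ is the largest of the
supremum norms of the derivatives of order less than $d$ and the
$(\beta-d+1)$-H\"older seminorms of the derivatives of order $d-1$.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=2.6em]
\item The $X_i$ are independent centred Gaussian processes with covariance $C$.
\item The $\varepsilon_{ij}$ are independent $N(0,\sigma^2)$ variables,
independent of the curves, with $\sigma\ge0$ fixed.
\item $C$ belongs to the class $\cC_q$ of covariances with
$\norm{C}_{C^\beta}\le R$ and $C(s+g,t+g)=C(s,t)$ for all $g\in G_q$. Here
$\beta,R>0$ and $q\in\{1,2,\dots,\infty\}$ are given.
\end{enumerate}
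\end{assumption}

This assumption is in force throughout. The minimax risks on a given schedule
and on the best schedule are
\[
\cR_q(n,T):=\inf_{\widehat C}\sup_{C\in\cC_q}\EE\norm{\widehat C-C}_{L^2}^2,
\qquad
\cR_q(n,m):=\inf_{T\in E^m}\cR_q(n,T).
\]
Negative powers of $q=\infty$ are zero. Constants in $\lesssim$ and $\asymp$
depend only on $\beta,R,\sigma$, and $c$ is a positive constant that may change
from line to line. Subpolynomial losses are measured by
\[
\Gamma(x):=\exp\{(\log x)^{2/3}\log\log x\}\quad(x\ge16),
\qquad \Gamma(x):=\Gamma(16)\quad(x<16).
\]
Thus $\Gamma(x)=x^{o(1)}$, powers of $\Gamma(x)$ absorb constants and powers of
$\log x$, and $\Gamma(x^c)\le\Gamma(x)^{c'}$. Exponents of $\Gamma$ depend only
on $\beta$.

\begin{lemma}[Large groups]\label{lem:large}
Every $C\in\cC_q$ is within $O(q^{-\beta})$ of a member of $\cC_\infty$ in
supremum norm.
\end{lemma}

\begin{proof}
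The average $\int_EC(s+g,t+g)\,dg$ belongs to $\cC_\infty$. Fix $s,t$ and let
$h(g)$ be $C(s+g,t+g)$ minus this average. The functions $h,\dots,h^{(d-1)}$
have period $1/q$ and mean zero, so each vanishes in every period. Hence
$\norm{h^{(d-1)}}_\infty\lesssim q^{-(\beta-d+1)}$ and
$\norm{h^{(p)}}_\infty\le q^{-1}\norm{h^{(p+1)}}_\infty$ for $p<d-1$.
\end{proof}

\section{Recovering a spectrum from a difference set}\label{sec:ruler}

This section is deterministic, and its constants are absolute. The estimator
will use only its last result, Corollary~\ref{cor:decode}.

\subsection{Setting and notation}
For a function $f$ on $\ZZ_q=\ZZ/q\ZZ$ write
\[
f(v)=\sum_{r\in\ZZ_q}\widehat f(r)e(rv/q),\qquad
\norm f_2^2=\frac1q\sum_v|f(v)|^2=\sum_r|\widehat f(r)|^2,\qquad
\norm{\widehat f}_1=\sum_r|\widehat f(r)|.
\]
Let $|r|$ be the distance from $r$ to $q\ZZ$, and $\norm{\cdot}_\mu$ the norm of
$L^2(\mu)$. We use Bertrand's postulate, and Chebyshev's bound
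$p_i\le ci\log(2i)$ for the $i$th prime.

\subsection{A short list of moduli}

\begin{lemma}[Few moduli separate every set]\label{lem:moduli}
Let $N\ge1$ and $1\le k\le2N+1$. There is an explicit set $\cQ_k$ of at most
$\Gamma(N)^c$ integers in $[1,k]$ with the following property. Every set $S$ of
$k$ integers in $[-N,N]$ meets at least $k/\Gamma(N)^c$ residue classes modulo
some $Q\in\cQ_k$.
\end{lemma}

\begin{proof}
Logarithms and the entropy $\mathsf H$ are in base two here. Let
$L=\log(2N+1)$ and choose a prime $u\in[L^{1/3},2L^{1/3}]$. Label the first
$2^u$ primes as $p(w)$, $w\in\{0,1\}^u$. The largest, $P$, satisfies
$2^u\le P\le cu2^u$. If $k<P$, take $\cQ_k=\{1\}$. Otherwise let $\ell\ge0$ be
the largest integer with $P^{\ell+1}\le k$. Then $\ell\le L/u\le u^2$.

\emph{Construction.} Let $\Omega$ be the disjoint union of
$g_0=\lceil\log u^2\rceil$ copies of the plane $\mathbb F_u^2$. In copy number
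$g$ choose $\lfloor\ell2^{-g}\rfloor$ distinct lines. List all the chosen lines
as $\cL_1,\dots,\cL_{\ell'}$, in increasing order of $g$, and order the $u$
points of each. We have $\ell-1-g_0\le\ell'\le\ell$. Two lines in one copy share
at most one point, and lines in different copies share none. So if $\cL_i$ lies
in copy $g$,
\begin{equation}\label{eq:design}
\sum_{j<i}2^{|\cL_i\cap\cL_j|}\le\sum_{g'<g}\ell2^{-g'}+2\ell2^{-g}=\ell.
\end{equation}
For $y\in\{0,1\}^\Omega$ put
\[
p_i(y)=p(y|_{\cL_i}),\qquad Q_y=\prod_{i\le\ell'}p_i(y)\le P^\ell\le k.
\]
Let $\cQ_k$ be the set of all $Q_y$. It has at most
$2^{g_0u^2}\le\Gamma(N)^c$ elements.

\emph{One prime.} Let $U$ be uniform on $S$. For each $y$, the chain rule gives
\begin{equation}\label{eq:chain}
\log|S\bmod Q_y|\ge\sum_{i\le\ell'}
\mathsf H\bigl(U\bmod p_i(y)\bigm|U\bmod p_j(y),\ j<i\bigr).
\end{equation}
Fix $i$ and the values of $y$ outside $\cL_i$, and let $w=y|_{\cL_i}$ vary. By
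\eqref{eq:design}, at most $\ell$ primes occur as $p_j(y)$ with $j<i$. Let $Z$
record the residues of $U$ modulo all of them. Then $Z$ does not depend on $w$
and takes at most $P^\ell$ values. Since conditioning reduces entropy, the
$i$th term of \eqref{eq:chain} is at least $\mathsf H(U\bmod p(w)\mid Z)$.

Let $U'$ be a conditionally independent copy of $U$ given $Z$. By Jensen's
inequality,
\[
\mathsf H(U\bmod p(w)\mid Z)\ge-\log\PP\bigl(p(w)\text{ divides }U-U'\bigr).
\]
As $U$ is uniform, $\PP(U=U')$ is the number of values of $Z$ divided by $k$,
which is at most $P^\ell/k\le2^{-u}$. If $U\ne U'$, their difference has at most
$L$ prime factors. The last probability in the display therefore averages over
$w$ to at most $(L+1)2^{-u}$. By Jensen's inequality again, the $i$th term of
\eqref{eq:chain} averages to at least $u-\log(L+1)$.

\emph{All primes.} Averaging \eqref{eq:chain} over $y$ gives a $y$ with
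\[
\log|S\bmod Q_y|\ge(\ell-1-g_0)u-u^2\log(L+1).
\]
On the other hand,
$\log k<(\ell+2)\log P\le(\ell+2)u+(u^2+2)\log(cu)$. The two right-hand sides
differ by $O(u^2\log(L+1))=O(\log\Gamma(N))$.
\end{proof}

\begin{remark}[Where the ingredients come from]
Condition \eqref{eq:design} is the weak design property of Raz, Reingold and
Vadhan \cite{RRV}. Freezing $y$ outside one set is the argument of Nisan and
Wigderson \cite{NW}, as used by Trevisan \cite{Trevisan}. Counting the prime
factors of differences is the basis of Gallagher's larger sieve
\cite{Gallagher}.
\end{remark}

\subsection{The sampling inequality}

\begin{theorem}[Sampling on a difference set]\label{thm:ruler}
Let $q\ge1$ and let $a,b\ge1$ be powers of two. There are explicit sets
$A,B\subset\ZZ_q$, with $|A|\le\Gamma(q)^ca$ and $|B|\le\Gamma(q)^cb$, and a
probability measure $\mu$ on $A-B$, such that every $f:\ZZ_q\to\mathbb C$
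satisfies
\begin{equation}\label{eq:ruler}
\norm f_2\le\Gamma(q)^c\Bigl(\norm f_\mu+\frac{\norm{\widehat f}_1}{\sqrt{ab}}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Put $s=ab$. If $s\ge q$, take $A=\{0,\dots,a-1\}$, $B=-a\{0,\dots,b-1\}$ and
$\mu$ uniform on $A-B=\ZZ_q$. Assume now $s<q$, and put $N=q^2$,
$L=\log_2(2N+1)$ and $\Gamma=\Gamma(q)$. We first sample at arbitrary points of
$E$ and then return to the grid.

\emph{Measures.} Let $\pi_Q$ be the uniform measure on $Q^{-1}\ZZ/\ZZ$, so that
$\int e(ht)\,d\pi_Q(t)=\ind\{Q\mid h\}$. For $x\ge1$ let $\nu_x$ be the average
of $\pi_p$ over the first $\lceil\sqrt x\rceil$ primes $p$. It has at most
$cx\log(2x)$ atoms, and its Fourier coefficients at $0<|h|\le2N$ lie in
$[0,L/\sqrt x]$.

For each power of two $k\le s$ put $a_k=\min(a,k)$ and $b_k=k/a_k\le b$. For
$Q\in\cQ_k$ define
\[
\mu_{k,Q}=\pi_Q*\nu_{a/a_k}*\nu_{b/b_k}.
\]
Its Fourier coefficient at $0<|h|\le2N$ vanishes unless $Q\mid h$, and is at
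most $\delta_k:=L^2\sqrt{k/s}$ in modulus. Since $Q\le k=a_kb_k$, it is
supported on $A_{k,Q}-B_{k,Q}$, where
\begin{align*}
A_{k,Q}&=\{i/Q:0\le i<a_k\}+\supp\nu_{a/a_k},\\
B_{k,Q}&=\{-a_ki/Q:0\le i<b_k\}-\supp\nu_{b/b_k}.
\end{align*}
These sets have at most $cLa$ and $cLb$ points. There are at most $\Gamma^c$
pairs $(k,Q)$. Let $A_0$ and $B_0$ be the unions of the corresponding sets, and
$\mu_0$ the average of the corresponding measures.

\emph{Trigonometric polynomials.} Let
$g(t)=\sum_{|\kappa|\le N}z_\kappa e(\kappa t)$, and let
$z_1^*\ge z_2^*\ge\cdots$ be the ordered moduli of the coefficients. Fix $k$ as
above and apply Lemma~\ref{lem:moduli} to the frequencies of the $k$ largest.
This gives $Q\in\cQ_k$ and a set $S'$ of at least $k/\Gamma^c$ of those
frequencies that are distinct modulo $Q$. For $\kappa\in S'$,
\[
z_k^*\le|z_\kappa|\le\Bigl|\int g(t)e(-\kappa t)\,d\mu_{k,Q}(t)\Bigr|
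+\delta_k\sum_{\kappa'\equiv\kappa\ (\mathrm{mod}\ Q)}|z_{\kappa'}|.
\]
The characters indexed by $S'$ are orthonormal in $L^2(\mu_{k,Q})$, and their
residue classes are disjoint. Summing over $S'$, and using the inequalities of
Cauchy--Schwarz and Bessel, we get
\[
|S'|\,z_k^*\le|S'|^{1/2}\norm g_{\mu_{k,Q}}+\delta_k\norm z_1.
\]
Hence $\sqrt k\,z_k^*\le\Gamma^c(\norm g_{\mu_0}+\norm z_1/\sqrt s)$. The ranks
$k,\dots,2k-1$ contribute at most $k(z_k^*)^2$ to $\norm z_2^2$, and the ranks
from $2s$ on contribute at most $\norm z_1^2/s$. Therefore
\begin{equation}\label{eq:offgrid}
\norm z_2\le\Gamma^c\bigl(\norm g_{\mu_0}+\norm z_1/\sqrt s\bigr).
\end{equation}

\emph{Return to the grid.} As in \cite{Merhi} we use the window
$\phi(x)=e^{-\pi x^2}$. Given $f$ on $\ZZ_q$, put
$z_\kappa=\phi(\kappa/q)\widehat f(\kappa\bmod q)$. Poisson summation in each
residue class gives
\[
\sum_{\kappa\in\ZZ}z_\kappa e(\kappa t)=\sum_{v\in\ZZ}\phi(v-qt)f(v\bmod q).
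\]
Let $g$ be the left side restricted to $|\kappa|\le N$. Its coefficients
satisfy $\norm z_1\le c\norm{\widehat f}_1$ and
$\norm z_2\ge\phi(1/2)\norm f_2$. Let $[t]=\lfloor qt+1/2\rfloor$ and
$W=\lceil L\rceil$. The terms with $|\kappa|>N$ on the left, and those with
$|v-[t]|>W$ on the right, total at most $c\norm{\widehat f}_1/q$. Thus
\[
|g(t)|\le\sum_{|w|\le W}|f([t]+w)|+c\norm{\widehat f}_1/q.
\]
Let $\mu$ be the law of $[t]+w$ in $\ZZ_q$, where $t\sim\mu_0$ and $w$ is
independent and uniform on $\{-W,\dots,W\}$. Then
$\norm g_{\mu_0}\le(2W+1)\norm f_\mu+c\norm{\widehat f}_1/q$, and
\eqref{eq:offgrid} yields \eqref{eq:ruler}. Finally, $[t'-t'']$ differs from
$[t']-[t'']$ by at most one. So $\mu$ is supported on $A-B$, with
\[
A=\{[t']+w:t'\in A_0,\ |w|\le W+1\},\qquad B=\{[t'']:t''\in B_0\}.\qedhere
\]
\end{proof}

\begin{remark}[Why all the scales are needed]
The scale $k=1$ alone is an incoherence bound. If $g$ vanishes on the samples it
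gives $z_1^*\lesssim L^2\norm z_1/\sqrt s$, and hence only
$\norm z_2\lesssim Ls^{-1/4}\norm z_1$. Lemma~\ref{lem:moduli} improves the
exponent from $1/4$ to $1/2$. The number of moduli must be small because each
one needs its own points in $A$ and $B$.
\end{remark}

\subsection{Decoding}
The passage from \eqref{eq:ruler} to a recovery guarantee follows Kashin and
Temlyakov \cite{KT}, with the square-root lasso \cite{BCW} as decoder.

\begin{corollary}[Stable recovery]\label{cor:decode}
Let $q\ge1$ and let $a,b\ge1$ be real. There are sets $A,B\subset\ZZ_q$, with
$|A|\le\Gamma(q)^ca$ and $|B|\le\Gamma(q)^cb$, a probability measure $\mu$ on
$A-B$, and a map $\cD:\RR^{A-B}\to\RR^{\ZZ_q}$, such that
\begin{equation}\label{eq:decode}
\norm{\cD y-f}_2\le\frac1{\sqrt{ab}}\sum_{r\notin S}|\widehat f(r)|
+\Gamma(q)^c\norm{y-f}_\mu
\end{equation}
for all real $y$ and $f$ and all $S\subset\ZZ_q$ with $|S|\le ab$.
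\end{corollary}

\begin{proof}
Put $s=ab$ and let $\Gamma_0$ be the factor in \eqref{eq:ruler}. Apply
Theorem~\ref{thm:ruler} with the smallest powers of two above $4\Gamma_0a$ and
$4\Gamma_0b$. With $\lambda=4\Gamma_0\sqrt s$, every $h$ then satisfies
\[
4\sqrt s\,\norm h_2\le\norm{\widehat h}_1+\lambda\norm h_\mu.
\]
Let $\cD y$ be the minimiser of least Euclidean norm of the convex function
$g\mapsto\norm{\widehat g}_1+\lambda\norm{y-g}_\mu$. Put $h=\cD y-f$,
$\tau=\sum_{r\notin S}|\widehat f(r)|$ and $\eta=\norm{y-f}_\mu$. Splitting the
sum over $S$ and its complement gives
\[
\norm{\widehat f+\widehat h}_1\ge
\norm{\widehat f}_1+\norm{\widehat h}_1-2\sqrt s\,\norm h_2-2\tau.
\]
Also $\norm{y-\cD y}_\mu\ge\norm h_\mu-\eta$. Comparing the objective at $\cD y$
and at $f$, we obtain
\[
\norm{\widehat h}_1+\lambda\norm h_\mu\le2\sqrt s\,\norm h_2+2\tau+2\lambda\eta.
\]
Hence $\norm h_2\le\tau/\sqrt s+4\Gamma_0\eta$.
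\end{proof}

\section{The rate at a fixed symmetry level}\label{sec:rates}

A periodically correlated process can be viewed as a stationary vector sequence
\cite{Gladyshev}. We use a multiscale form of this view. It splits $C$ into
cross-covariances on $\ZZ_q$, and each of them is recovered by
Corollary~\ref{cor:decode}.

\subsection{Positivity controls the spectral tails}
Let $q<\infty$. At level $j\ge0$, cut $E$ into $q2^j$ equal arcs starting from
$0$. Let $I_j$ be Lagrange interpolation of degree $d$ on each arc, at the nodes
$\cN_j=(dq2^j)^{-1}\ZZ/\ZZ$, and write
$I_jf=\sum_{t\in\cN_j}f(t)\psi_{j,t}$. The functions $\psi_{j,t}$ are uniformly
bounded, each is supported on at most two arcs, and
\begin{equation}\label{eq:interp}
\norm{f-I_jf}_\infty\lesssim(q2^j)^{-\beta}\norm f_{C^\beta}.
\end{equation}
Put $I_{-1}=0$ and $\lambda_{j,t}f=(f-I_{j-1}f)(t)$ for $t\in\cN_j$. This
functional combines at most $d+2$ point values with bounded coefficients, and
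$\lambda_{j,t+g}f=\lambda_{j,t}f(\cdot+g)$ for $g\in G_q$.

For a surface $F$ put $F_{jl}(t,t')=(\lambda_{j,t}\otimes\lambda_{l,t'})F$.
Since $I_jI_{j-1}=I_{j-1}$,
\begin{equation}\label{eq:expansion}
(I_J\otimes I_J)F=\sum_{j,l\le J}\ \sum_{t\in\cN_j,\,t'\in\cN_l}
F_{jl}(t,t')\,\psi_{j,t}\otimes\psi_{l,t'}.
\end{equation}
By bounded overlap, the squared $L^2$ norm of an inner sum is at most a constant
times the mean square of its coefficients, whatever these coefficients are.

Let $\cN_j^0=\cN_j\cap[0,1/q)$, a set of $d2^j$ nodes. If $F$ is
$G_q$-invariant, so is the array $F_{jl}$. An invariant array is freely
parametrised by its \emph{sequences}
\[
F_{jl}^{t,t'}(v):=F_{jl}(t+v/q,\,t'),\qquad v\in\ZZ_q,\quad
t\in\cN_j^0,\quad t'\in\cN_l^0,
\]
and its mean square is the average of their squared norms $\norm\cdot_2^2$.

\begin{lemma}[Summable tails]\label{lem:tails}
Let $C\in\cC_q$ and $\rho\ge1$. Put $w_0=\rho^{-\beta/2}$ and
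$w_j=(q2^j)^{-\beta/2}$ for $j\ge1$. Every sequence $f=C_{jl}^{t,t'}$ satisfies
\[
\sum_{|r|>\rho}|\widehat f(r)|\lesssim w_jw_l\,\ind\{\rho<q\}.
\]
\end{lemma}

\begin{proof}
The sum is empty if $\rho\ge q$. Let $X$ have covariance $C$, and put
$\xi(v)=\lambda_{j,t+v/q}X$ and $\xi'(v)=\lambda_{l,t'+v/q}X$. By invariance,
$\EE\,\xi(v)\xi'(v')=f(v-v')$, so
$\widehat f(r)=\EE\,\widehat\xi(r)\overline{\widehat{\xi'}(r)}$. By
Cauchy--Schwarz it suffices to show that $p(r):=\EE|\widehat\xi(r)|^2$ satisfies
$\sum_{|r|>\rho}p(r)\lesssim w_j^2$.

If $j\ge1$, then
$\sum_rp(r)=(\lambda_{j,t}\otimes\lambda_{j,t})C\lesssim(q2^j)^{-\beta}$, by
\eqref{eq:interp} applied in one variable.

If $j=0$, then $\sum_rp(r)e(rv/q)=C(t+v/q,t)$. The central difference of order
$2d$ of $C(t+\cdot,t)$ at zero, with step $v/q$, therefore gives
\[
\sum_rp(r)\bigl(2-2\cos(2\pi rv/q)\bigr)^d\lesssim(v/q)^\beta.
\]
Average this over the integers $0\le v<v_0:=\lceil q/\rho\rceil$. The right side
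is $O(\rho^{-\beta})$. For $|r|>\rho$ the average of the cosine is at most
\[
\frac1{v_0|\sin(\pi r/q)|}\le\frac q{2v_0|r|}\le\frac12.
\]
By Jensen's inequality the averaged weight of such a $p(r)$ is at least one.
All the other terms are non-negative, which proves the claim.
\end{proof}

\subsection{The schedule and the estimator}\label{subsec:estimator}
Put $q_0=\lceil m^{2+1/\beta}\rceil$. If $q>q_0$ we use the schedule and
estimator built for $q_0$. By Lemma~\ref{lem:large} it is then enough to analyse
the construction under the hypothesis
\begin{equation}\label{eq:near}
q\le q_0,\qquad C\in\cC_1,\qquad
\norm{C-\bar C}_\infty\lesssim m^{-2\beta-1}\ \text{ for some }\bar C\in\cC_q.
\end{equation}

\emph{Parameters.} Let $\Gamma_1=\Gamma(m)^c$ bound the factors $\Gamma(q)^c$ of
Corollary~\ref{cor:decode} for all $q\le q_0$. Put $\alpha=\min(\beta,1/2)$, and
let $K$ be the smallest integer with
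\begin{equation}\label{eq:K}
K^\alpha\ge\Gamma_1^2\log_2^4(2m).
\end{equation}
Then $K\le\Gamma(m)^c$. Let $M\le m$ be a power of two, fixed below, and define
the resolution
\begin{equation}\label{eq:H}
H(M,q):=\min\bigl\{Mq,\ (M^2q)^{(\beta+1)/(2\beta+1)}\bigr\}.
\end{equation}
Note that $H(M,q)^{-2\beta}\asymp(Mq)^{-2\beta}+(M^2q)^{-\theta}$. Let $J$ be
the largest non-negative integer with $q2^J\le H(M,q)$, or $J=0$ if there is
none. Then $2^J\le M$ and $q2^J\ge H(M,q)/2$.

For $j,l\le J$ put $\rho_{jl}=M^22^{-j-l}\ge1$. Let
$A_{jl},B_{jl},\mu_{jl},\cD_{jl}$ be given by Corollary~\ref{cor:decode} with
\[
a=3KM2^{-j},\qquad b=M2^{-l}.
\]
Finally, by Carath\'eodory's theorem in $\RR^{4K}$, there is a probability
measure $\omega$ on $G_q$ with at most $4K+1$ atoms whose Fourier coefficients
of order at most $2K$ are those of the uniform measure on $G_q$.

\emph{Schedule.} The \emph{left times} and the \emph{right times} are,
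respectively, the points used by the functionals
\[
\lambda_{j,\,t+x/q+g}\quad(t\in\cN_j^0,\ x\in A_{jl})
\qquad\text{and}\qquad
\lambda_{l,\,t'+x'/q+g}\quad(t'\in\cN_l^0,\ x'\in B_{jl}),
\]
for all $j,l\le J$ and $g\in\supp\omega$. Measure each left time $K$ times and,
separately, each right time $K$ times. The number of measurements per curve is
$O((J+1)^2\Gamma_1K^3M)$, hence at most $\Gamma(m)^{c_1}M$ for a constant
$c_1=c_1(\beta)$. Take for $M$ the largest power of two not exceeding
$m/\Gamma(m)^{c_1}$, and place any unused measurements arbitrarily. If
$m<\Gamma(m)^{c_1}$, then $m$ is bounded and we use the estimator zero.

\emph{Estimator.} Let $Y_i'$ and $Y_i''$ be the averages of the $K$
measurements of curve $i$ at the left and right times. Wherever the data allow,
put
\[
Z(s,t)=\int\frac1n\sum_{i=1}^nY_i'(s+g)\,Y_i''(t+g)\,d\omega(g).
\]
For each $v\in A_{jl}-B_{jl}$ fix one representation $v=x-x'$, and set
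\[
y_{jl}^{t,t'}(v)=Z_{jl}(t+x/q,\ t'+x'/q).
\]
If $Z$ were replaced by an invariant surface $F$, this would equal
$F_{jl}^{t,t'}(v)$. The estimator $\widehat C$ is the right side of
\eqref{eq:expansion}, with each $F_{jl}$ replaced by the invariant array whose
sequences are $\cD_{jl}\,y_{jl}^{t,t'}$.

\subsection{The risk}
The decoder multiplies errors by $\Gamma_1$, which would spoil the rate $1/n$.
The next lemma avoids this loss. Most of the sampling error is itself an
invariant surface with few frequencies, so the decoder treats it as signal and
does not amplify it.

\begin{lemma}[The sampling error has few frequencies]\label{lem:noise}
Under \eqref{eq:near} there is a random $G_q$-invariant real trigonometric
polynomial $\Xi$, of degree at most $K$ in each variable, such that
\[
\EE\,\Xi(s,t)^2\lesssim\frac1n,\qquad
\EE\bigl(Z-\bar C-\Xi\bigr)(s,t)^2\lesssim\frac1{nK^\alpha}+m^{-4\beta-2}.
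\]
The first bound holds everywhere, and the second wherever $Z$ is defined.
\end{lemma}

\begin{proof}
Let $V_i$ be the Fej\'er mean of degree $K$ of $X_i$. Fej\'er means are
contractions in supremum norm, and they approximate $\alpha$-H\"older functions
within $O(K^{-\alpha})$. Applying this to $C$ gives $\Var V_i(t)\le R$ and
$\Var(X_i(t)-V_i(t))\lesssim K^{-\alpha}$. Put
\[
\Xi_0(s,t)=\frac1n\sum_i\bigl\{V_i(s)V_i(t)-\EE V_i(s)V_i(t)\bigr\},\qquad
\Xi(s,t)=\int\Xi_0(s+g,t+g)\,d\omega(g).
\]
The integrand has degree at most $2K$ in $g$, so $\omega$ may be replaced by the
uniform measure on $G_q$. Thus $\Xi$ is invariant. The first bound follows from
Gaussian fourth moments and Jensen's inequality.

The averaged errors in $Y_i'$ and $Y_i''$ are independent and have variance
$\sigma^2/K$. Hence $\EE\,Y_i'(s)Y_i''(t)=C(s,t)$, also when $s=t$. Moreover
\[
Y_i'(s)Y_i''(t)-V_i(s)V_i(t)=(Y_i'-V_i)(s)\,Y_i''(t)+V_i(s)\,(Y_i''-V_i)(t)
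\]
has second moment $O(K^{-\alpha})$. So
$n^{-1}\sum_iY_i'(s)Y_i''(t)-C(s,t)-\Xi_0(s,t)$ is centred, with variance
$O(K^{-\alpha}/n)$. Average this over $\omega$. By \eqref{eq:near} and the
invariance of $\bar C$, the $\omega$-average of $C$ is within
$O(m^{-2\beta-1})$ of $\bar C$, which gives the second bound.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $\beta>0$, $n,m\ge1$ and $q\in\{1,\dots,\infty\}$, the schedule and
estimator above satisfy
\begin{equation}\label{eq:upper}
\sup_{C\in\cC_q}\EE\norm{\widehat C-C}_{L^2}^2\lesssim\frac1n+\Gamma(m)^c
\Bigl\{m^{-2\beta}q^{-2\beta+(\beta-1)_+}+(m^2q)^{-\theta}+m^{-4\beta-2}\Bigr\}.
\end{equation}
The schedule depends only on $(m,q,\beta)$, and the estimator does not use $R$
or $\sigma$.
\end{theorem}

\begin{proof}
The bound is trivial for bounded $m$. At $q=q_0$ each term in braces is at most
$m^{-4\beta-2}$. It therefore suffices to prove \eqref{eq:upper} under
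\eqref{eq:near}. Write $H=H(M,q)$ and $F=\bar C+\Xi$.

\emph{One sequence.} The spectrum of $\Xi_{jl}^{t,t'}$ lies in $\{|r|\le K\}$.
The set $S=\{|r|\le\max(\rho_{jl},K)\}$ contains it and has at most
$3K\rho_{jl}=ab$ elements. Apply \eqref{eq:decode}, outcome by outcome, with
this $S$ and $f=F_{jl}^{t,t'}$. Its first term is bounded by
Lemma~\ref{lem:tails} applied to $\bar C$. In its second term, each value of
$y_{jl}^{t,t'}-f$ combines at most $(d+2)^2$ values of $Z-F$ with bounded
coefficients. Lemma~\ref{lem:noise} then gives
\[
\EE\norm{\cD_{jl}\,y_{jl}^{t,t'}-F_{jl}^{t,t'}}_2^2\lesssim
e_{jl}+\Gamma_1^2\Bigl(\frac1{nK^\alpha}+m^{-4\beta-2}\Bigr),
\qquad
e_{jl}:=\frac{w_j^2w_l^2}{\rho_{jl}}\,\ind\{\rho_{jl}<q\},
\]
where $w_0=\rho_{jl}^{-\beta/2}$.

\emph{All blocks.} There are $(J+1)^2\le\log_2^2(2m)$ inner sums in
\eqref{eq:expansion}. By the triangle inequality and \eqref{eq:K},
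\[
\EE\norm{\widehat C-(I_J\otimes I_J)F}_{L^2}^2\lesssim
\frac1n+\Gamma(m)^c\Bigl(\max_{j,l}e_{jl}+m^{-4\beta-2}\Bigr).
\]
Lemma~\ref{lem:noise} also gives
$\EE\norm{(I_J\otimes I_J)\Xi}_{L^2}^2\lesssim1/n$. By \eqref{eq:interp} and
\eqref{eq:near},
\[
\norm{(I_J\otimes I_J)\bar C-C}_\infty^2\lesssim H^{-2\beta}+m^{-4\beta-2}.
\]

\emph{Three kinds of block.} First,
$e_{00}\le\rho_{00}^{-2\beta-1}=M^{-4\beta-2}$. Second, for $1\le j\le J$ we
have $q2^j\le H$ and $H^{2\beta+1}\le(M^2q)^{\beta+1}$, so
\[
e_{j0}=e_{0j}\le(q2^j)^{-\beta}(M^22^{-j})^{-\beta-1}
=q2^j(M^2q)^{-\beta-1}\le H^{-2\beta}.
\]
Third, for $j,l\ge1$,
\begin{equation}\label{eq:third}
e_{jl}=(Mq)^{-2\beta}\rho_{jl}^{\beta-1}\,\ind\{\rho_{jl}<q\}
\le(Mq)^{-2\beta}q^{(\beta-1)_+}.
\end{equation}
Since $M\ge m/\Gamma(m)^c$, these bounds give \eqref{eq:upper}.
\end{proof}

\begin{remark}[Repeated times can be avoided]\label{rem:ties}
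Moving every time by at most $\tau$ changes each measurement by a centred
Gaussian variable of variance $O(\tau^\alpha)$. This adds $O(\tau^\alpha)$ to
the second bound of Lemma~\ref{lem:noise}. Taking
$\tau^\alpha=m^{-4\beta-2}$, we may make all the times distinct without
affecting Theorem~\ref{thm:upper}.
\end{remark}

\section{Minimax lower bounds}\label{sec:lower}

If $C_+,C_-\in\cC_q$ agree on $T\times T$, the data have the same law under
both. Consequently
\begin{equation}\label{eq:twopoint}
\cR_q(n,T)\ge\tfrac14\norm{C_+-C_-}_{L^2}^2.
\end{equation}
We construct two such pairs for an arbitrary schedule.

\subsection{A bound for all groups}

\begin{theorem}[Stationary lower bound]\label{thm:lower-stat}
For every $\beta>0$, every $q$ and every $T\in E^m$,
\[
\cR_q(n,T)\gtrsim n^{-1}+m^{-4\beta-2}.
\]
\end{theorem}

\begin{proof}
\emph{Schedule.} Put $D=m^2+1$. There are at most $m^2$ differences $t_j-t_k$,
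so some $x\in\RR^D$ with $\norm x_1=1$ makes $\sum_{r\le D}x_r\cos2\pi rz$
vanish at all of them. Write $x=x^+-x^-$ with $x^\pm\ge0$ its positive and
negative parts, and put
\[
C_\pm(s,t)=cD^{-\beta}\sum_{r\le D}x_r^\pm\cos2\pi r(s-t).
\]
For small $c$ these belong to $\cC_\infty\subset\cC_q$. They agree on
$T\times T$, and
$\norm{C_+-C_-}_{L^2}^2=\frac12c^2D^{-2\beta}\norm x_2^2\ge\frac12c^2D^{-2\beta-1}$.

\emph{Sample size.} Consider the constant covariances $R/2$ and
$(1+n^{-1/2})R/2$. The data are functions of the errors and of $n$ normal
variables with one of these two variances. The Kullback--Leibler divergence is
therefore at most $\frac n2\{n^{-1/2}-\log(1+n^{-1/2})\}\le1/4$. When two laws
have bounded divergence, the minimax squared risk is at least a constant times
the squared distance of the parameters \cite[Thm.~2.2]{Tsybakov}. That squared
distance is $R^2/(4n)$.
\end{proof}

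\subsection{Below saturation}
The second pair correlates a slowly varying process with a rapidly varying one.
The correlation is placed where the schedule cannot see it, and its sign is then
reversed.

\begin{theorem}[Lower bound at a fixed symmetry level]\label{thm:lower-q}
For every $\beta>0$, every $q<\infty$ and every $T\in E^m$,
\[
\cR_q(n,T)\gtrsim(mq)^{-2\beta}+(m^2q)^{-\theta}.
\]
\end{theorem}

\begin{proof}
We must bound the risk below by $H^{-2\beta}$, with $H=H(m,q)$ as in
\eqref{eq:H}. If $H<q$, then $H=(m^2q)^{(\beta+1)/(2\beta+1)}$. It follows that
$q>m^{2+2/\beta}$ and $H>m^{2+2/\beta}$, and Theorem~\ref{thm:lower-stat} gives
the claim. Assume $H\ge q$, and put $\Lambda=H^{\beta/(\beta+1)}\in[1,H]$.

\emph{Unobserved region.} Choose a multiple $D$ of $q$ in $[8H,9H]$ and cut $E$
into the arcs $E_i=[i/D,(i+1)/D)$. Let $n_i$ count the pairs
$(j,g)\in\{1,\dots,m\}\times G_q$ with $t_j+g\in E_i$. Let $P_i$ be the union of
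those translates $T+g$, $g\in G_q$, that meet $E_i$. Then $|P_i|\le mn_i$.

As $\sum_in_i=mq$, at least half of the arcs satisfy
$n_i\le2mq/D\le mq/(4H)$. For such an arc $|P_i|\le\Lambda/4$. Indeed, either
$H=mq$ and then $n_i=0$, or $m^2q=H\Lambda$. Let $O_i$ be the set of points at
distance more than $1/\Lambda$ from every point of $P_i$. At least half of the
sets $O_i$ thus have measure at least $1/2$.

\emph{Construction.} Fix a smooth $\varphi\ge0$ with support in $(0,1)$ and
integral one. On $[0,1)$ put $\varphi_i(s)=\varphi(Ds-i)$ and
$\chi(x)=\varphi(\Lambda x)$, and extend them periodically. With $W$ a white
noise on $E$, define
\[
U(t)=\Lambda^{(1-\beta)/2}\int\chi(t-x)\,dW(x),\qquad
V(s)=H^{-\beta/2}\sum_i\varphi_i(s)W(O_i).
\]
Since $\Lambda^{-(1+\beta)/2}=H^{-\beta/2}$, their covariances and their
cross-covariance are
\begin{align*}
C_U(s,t)&=\Lambda^{1-\beta}\int\chi(s-x)\chi(t-x)\,dx,\\
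C_V(s,t)&=H^{-\beta}\sum_{i,i'}\varphi_i(s)\varphi_{i'}(t)\,|O_i\cap O_{i'}|,\\
F(s,t):=\EE\,V(s)U(t)&=H^{-\beta}\sum_i\varphi_i(s)\,\Lambda\int_{O_i}\chi(t-x)\,dx.
\end{align*}
Let $C_\pm$ be $c$ times the covariance of $U\pm V$. With $F^\top(s,t)=F(t,s)$,
\[
C_\pm=c\{C_U+C_V\pm(F+F^\top)\}.
\]

\emph{Membership.} The $\varphi_i$ have disjoint supports. Hence the derivatives
of order $p\le d$ are $O(\Lambda^{p-\beta})$ for $C_U$, and $O(H^{p-\beta})$ for
$C_V$ and $F$. Interpolating between the orders $d-1$ and $d$ shows that all
three have bounded $C^\beta$ norm. A rotation in $G_q$ permutes the arcs and
carries the sets $P_i$ and $O_i$ along with them, so all three are invariant.
Thus $C_\pm\in\cC_q$ for small $c$.

\emph{Separation.} If $t_j\in E_i$, then $T\subset P_i$, so $\chi(t_k-x)=0$ for
all $k$ and all $x\in O_i$. Hence $F$ vanishes on $T\times T$, and $C_+=C_-$
there. On the other hand,
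\[
\norm{C_+-C_-}_{L^2}\ge\iint(C_+-C_-)=4cH^{-\beta}\,\frac1D\sum_i|O_i|\ge cH^{-\beta}.
\]
Now apply \eqref{eq:twopoint}.
\end{proof}

\subsection{Consequences}

\begin{corollary}[The minimax rate]\label{cor:sharp}
For all $\beta>0$ and all $n,m,q$, we have
$\cR_q(n,m)\gtrsim n^{-1}+\Psi(m,q)$. If $\beta\le1$, or if
$q\ge m^{2\beta/(\beta+1)}$, then also
\[
\cR_q(n,m)\lesssim n^{-1}+\Gamma(m)^c\,\Psi(m,q).
\]
\end{corollary}

\begin{proof}
The lower bound combines Theorems~\ref{thm:lower-stat} and \ref{thm:lower-q}.
For $\beta\le1$ the braces in \eqref{eq:upper} equal $\Psi$. For $\beta>1$ their
first term is $(m^2q)^{-\beta}q^{-1}$. Since $\theta=\beta+\beta/(2\beta+1)$,
this is at most $(m^2q)^{-\theta}$ when $q^{\beta+1}\ge m^{2\beta}$.
\end{proof}

\begin{remark}[The range left open]\label{rem:gap}
For $\beta>1$ and $q<m^{2\beta/(\beta+1)}$, our bounds agree only up to
$\Gamma(m)^cq^{\beta-1}$. They still determine the exponent if $q=m^{o(1)}$, but
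not otherwise. The loss occurs in \eqref{eq:third}. There the sequences of a
block are decoded one at a time, which ignores the constraints that positivity
places on them jointly.
\end{remark}

\section{The phase diagram}\label{sec:diagram}

\subsection{Three regimes}
The first two terms of \eqref{eq:Psi} are equal at $q=m^{1/\beta}$, and the last
two at
\[
q^\sharp:=m^{2+1/(\beta(\beta+1))}.
\]
Table~\ref{tab:regimes} lists the resulting regimes.

\begin{table}[htbp]
\centering
\caption{The dominant term of $\Psi$, and where it is proved to be attained up
to $m^{o(1)}$. Each term is a lower bound for all $\beta$ and $q$.}
\label{tab:regimes}
\begin{tabular}{@{}lll@{}}
\toprule
Group order & Dominant term & Attained when\\
\midrule
$q\le m^{1/\beta}$ & $(mq)^{-2\beta}$ & $\beta\le1$, or $q=m^{o(1)}$\\
$m^{1/\beta}\le q\le q^\sharp$ & $(m^2q)^{-\theta}$ &
$\beta\le1$, or $q\ge m^{2\beta/(\beta+1)}$\\
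$q\ge q^\sharp$ & $m^{-4\beta-2}$ & always\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Saturation]\label{cor:saturation}
For every $\beta>0$ and every $q\ge q^\sharp$, including $q=\infty$,
\[
n^{-1}+m^{-4\beta-2}\lesssim\cR_q(n,m)\lesssim n^{-1}+\Gamma(m)^cm^{-4\beta-2}.
\]
For $q\le q^\sharp$ we have
$\cR_q(n,m)\gtrsim(q^\sharp/q)^\theta m^{-4\beta-2}$.
\end{corollary}

\begin{proof}
We have $q^\sharp\ge\max(m^{1/\beta},m^{2\beta/(\beta+1)})$ and
$(m^2q^\sharp)^{-\theta}=m^{-4\beta-2}$. Apply Corollary~\ref{cor:sharp}.
\end{proof}

\subsection{The threshold and its floor}
Equating each term of $\Psi$ with $1/n$ leads to
\begin{equation}\label{eq:mstar}
m^*(q):=\max\Bigl\{n^{\frac1{2\beta}}\,q^{-1},\ \
n^{\frac{2\beta+1}{4\beta(\beta+1)}}\,q^{-1/2},\ \ n^{\frac1{4\beta+2}}\Bigr\}.
\end{equation}

\begin{corollary}[Sparse--dense threshold]\label{cor:threshold}
Let $m$ and $q$ depend on $n$.
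\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $m/m^*(q)\to0$, then $n\cR_q(n,m)\to\infty$.
\item Suppose that $\beta\le1$ or $q\ge n^{1/(2\beta+2)}$. If
$m\ge n^\epsilon m^*(q)$ for a fixed $\epsilon>0$, then $\cR_q(n,m)\asymp1/n$,
with constants that may also depend on $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each term of $\Psi$ is a negative power of $m$ that equals $1/n$ at the
corresponding entry of \eqref{eq:mstar}. With Corollary~\ref{cor:sharp} this
gives (i).

For (ii), each term in the braces of \eqref{eq:upper} is at most $1/n$ at
$m=m^*(q)$. This needs checking only for the first term when $\beta>1$. There
$m^2q\ge n^{1/\theta}$, so
\[
(m^2q)^{-\beta}q^{-1}\le n^{-(2\beta+1)/(2\beta+2)}\,n^{-1/(2\beta+2)}=n^{-1}.
\]
At $m=\lceil n^\epsilon m^*(q)\rceil$ each term is then at most
$n^{-1-2\beta\epsilon}$, while $\Gamma(m)=n^{o(1)}$ because
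$m^*(q)\le n^{1/(2\beta)}$. Finally, $\cR_q(n,m)$ is non-increasing in $m$.
\end{proof}

\begin{remark}[Reading the threshold]
Taking $q=\infty$ gives the floor \eqref{eq:floor} for every $\beta$. For
$\beta\le1$ the whole descent is known: the threshold falls first like $q^{-1}$,
then like $q^{-1/2}$, and then stops. At $\beta=1$, up to factors $n^{o(1)}$, it
is $n^{1/2}/q$ until $q=n^{1/4}$, then $n^{3/8}q^{-1/2}$ until $q=n^{5/12}$, and
$n^{1/6}$ from there on.
\end{remark}

\section{Linear estimators and invariant schedules}\label{sec:linear}

Our estimator is nonlinear and our schedule is irregular. This section shows
what is lost without either feature.

Put $\bar Z_{jk}=n^{-1}\sum_iY_{ij}Y_{ik}$. Call an estimator \emph{linear} if
it has the form $\sum_{j,k}\bar Z_{jk}\Phi_{jk}$ with deterministic
$\Phi_{jk}\in L^2(E\times E)$. Local-polynomial smoothers with a fixed bandwidth
are linear, and so are their group averages.

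\begin{proposition}[The best linear rate]\label{prop:linear}
For all $\beta>0$ and all $n,m,q$, the minimax risk over $\cC_q$ among linear
estimators, optimised over $T\in E^m$, is of order
\[
n^{-1}+(m^2q)^{-\beta}+m^{-4\beta}.
\]
The corresponding threshold is $\max(n^{1/(2\beta)}q^{-1/2},\,n^{1/(4\beta)})$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} The term $1/n$ comes from Theorem~\ref{thm:lower-stat}. A
linear estimator takes values in a fixed space $\mathcal V$ of dimension at most
$m^2$. Put $D=\lceil2\min(m^2,m\sqrt q)\rceil$. Consider the pairs
$1\le l\le k\le D$ with $k\equiv l\pmod q$, meaning $k=l$ if $q=\infty$. There
are at least $\max(D,D^2/(2q))\ge2m^2$ of them.

For each pair put $u_\pm(t)=e(kt)\pm e(lt)$. For small $c$ the two kernels
$cD^{-\beta}\operatorname{Re}\{u_\pm(s)\overline{u_\pm(t)}\}$ belong to $\cC_q$.
Their difference is
\[
2cD^{-\beta}\{\cos2\pi(ks-lt)+\cos2\pi(ls-kt)\}.
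\]
These differences are orthogonal. After normalisation, their squared projections
on $\mathcal V$ sum to at most $m^2$. So one of them has at least half of its
squared norm orthogonal to $\mathcal V$. One of its two kernels is then at
distance $\gtrsim D^{-\beta}$ from $\mathcal V$, and
$D^{-2\beta}\asymp(m^2q)^{-\beta}+m^{-4\beta}$.

\emph{Upper bound.} We may assume $m':=\lfloor m/(2d)\rfloor\ge1$. Put
$\bar q=\min(q,m'^2)$. By Lemma~\ref{lem:large}, $C$ is uniformly within
$O(m^{-2\beta})$ of a member of $\cC_{\bar q}$. Let
$a=\lceil\sqrt{\bar q}\rceil$, and let $J$ be the largest integer with
$a2^J\le m'$. With the nodes of Section~\ref{sec:rates} for the order $\bar q$,
measure separately at the left and right times
\[
\cN_J^0+\{0,\dots,a-1\}/\bar q
\qquad\text{and}\qquad
\cN_J^0-a\{0,\dots,a-1\}/\bar q.
\]
This takes at most $m$ measurements. Every pair in $\cN_J\times\cN_J$ is a
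$G_{\bar q}$-translate of a pair formed by a left time and a right time. Assign
to it the corresponding $\bar Z_{jk}$, which has mean squared error
$O(n^{-1}+m^{-4\beta})$, and interpolate with $I_J\otimes I_J$. By
\eqref{eq:interp} this adds $O((\bar q2^J)^{-2\beta})$, and
$\bar q2^J\asymp m\sqrt{\bar q}$.
\end{proof}

\begin{proposition}[An invariant schedule gains nothing]\label{prop:invariant}
Suppose that the set of times in $T\in E^m$ is $G_q$-invariant, or that
$t_j=j/m$ for all $j$. Then
\[
\cR_q(n,T)\gtrsim n^{-1}+m^{-2\beta}\asymp\cR_1(n,m).
\]
\end{proposition}

\begin{proof}
The order of $\cR_1(n,m)$ follows from Corollary~\ref{cor:sharp} and
Proposition~\ref{prop:linear} at $q=1$. The term $1/n$ comes from
Theorem~\ref{thm:lower-stat}. If $t_j=j/m$, apply \eqref{eq:twopoint} to the
stationary covariances $cm^{-\beta}$ and $cm^{-\beta}\cos2\pi m(s-t)$.

If the set of times is invariant, then $q\le m$. Choose a multiple $D$ of $q$ in
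$[2m,3m]$, and define $E_i$ and $\varphi_i$ as in Theorem~\ref{thm:lower-q}. At
least half of the arcs contain no time, and $G_q$ permutes these arcs. Let
$\eta$ be $m^{-\beta}$ times the sum of their bumps $\varphi_i$. For small $c$
the kernels $C_\pm=c(1\pm\eta)\otimes(1\pm\eta)$ belong to $\cC_q$ and agree on
$T\times T$. Since $\iint(C_+-C_-)=4c\int\eta\gtrsim m^{-\beta}$, the claim
follows from \eqref{eq:twopoint}.
\end{proof}

\section{Discussion}\label{sec:discussion}

For a stationary Gaussian process on the circle with a $\beta$-H\"older
covariance, the number of common times needed for the parametric rate has
exponent $1/(2\beta)$ on a regular grid. It has exponent $1/(4\beta)$ on the
best schedule with a linear estimator, and $1/(4\beta+2)$ on the best schedule
with an unrestricted estimator. The first improvement comes from spreading the
lags, and the second from the positivity of the covariance.

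Three questions remain. The first is the range of Remark~\ref{rem:gap}.
Attaining $\Psi$ there seems to call for a matrix-valued form of
Theorem~\ref{thm:ruler}, in which low rank plays the role of sparsity.

The second is the factor $\Gamma(m)^c$. It does not affect any exponent, but it
is large at realistic values of $m$, so our schedule is not a practical
recommendation. We do not know whether it can be replaced by a power of
$\log m$, or whether $m$ times drawn once at random would serve for all
covariances simultaneously.

The third is the case of an unknown group. Our schedule depends on $q$, and it
must be fixed before any curve is seen. Selecting the symmetry level from the
data, as in \cite{Nembe}, therefore becomes partly a problem of design.

\end{document}
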